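# Predicting exponentially long quantum experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent operates a finite-dimensional quantum machine whose preparations, gates and measurements are all unknown. How many experiments does it need in order to predict every circuit of depth at most $L$ to error $\epsilon$? Huang, Flammia and Preskill showed that $\widetilde O(L^2/\epsilon^2)$ experiments suffice, given spanning sets of states and measurement effects. We prove that $\mathrm{polylog}(L/\epsilon)/\epsilon^2$ experiments suffice under the same hypothesis, while $\Omega(\log L)$ are necessary. The gates may be arbitrary noisy channels, and no operation is trusted. With no prior knowledge, not even of the dimension, the same scaling holds for every fixed machine once $L$ is large enough. The proof rests on a structure theorem: on any set of models that roughly agree about all matrix products of length at most $L$, these products are very close to polynomials of degree $\mathrm{polylog}\,L$. Adaptivity is essential, since a nonadaptive agent needs $L^{\Omega(1)}$ experiments already for two qubits.

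---

A physical theory is useful because it predicts far more experiments than were needed to establish it. Huang, Flammia and Preskill [1] made this a quantitative question about quantum machines. A classical agent selects a preparation, a sequence of gates and a measurement, and observes one outcome. It does not know what any of these actions do. Its task is to predict the *extrinsic behavior* of the machine: the outcome probabilities of all experiments with up to $L$ gates.

Two bounds were proved in [1]. If the dimension can grow with $L$, the agent needs exponentially many experiments in the worst case. If it has spanning sets of states and effects, then $\widetilde O(L^2/\epsilon^2)$ experiments suffice. The factor $L^2$ comes from learning every gate to error $\epsilon/L$.

Phase estimation suggests a much better answer, because it determines a rotation angle to error $1/L$ from about $\log L$ long experiments [2, 3]. Long-sequence gate set tomography applies this idea to gates near known unitary targets [4]. For general noisy gates, however, some parameters cannot be amplified, so a small number of experiments leaves them uncertain by much more than $1/L$. A nonlinear combination of these same parameters might still be amplified by one of the exponentially many circuits that the agent has not tried.

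We show that polylogarithmically many experiments rule out every such surprise. Equivalently, for a fixed machine and a fixed accuracy, $N$ well-chosen experiments predict all circuits up to depth $\exp(N^{\Omega(1)})$. The exponent depends on the machine and is large, so this is a result about scaling with depth and not a practical protocol. The appendices contain complete proofs, and Appendix D discusses earlier work.

## I. Foundations

### A. World models and frames

We use the formalism of [1]. Fix finite sets $\mathcal X,\mathcal Y,\mathcal Z$ of actions and a finite set $\mathcal B$ of outcomes. A $d$-dimensional *world model* $\mathcal W$ consists of states $\rho_x$, channels $\mathcal E_y$ and POVMs $\{M_{zb}\}_{b\in\mathcal B}$ on $\mathbb C^d$. For a word $w=y_1\cdots y_n$, write $|w|=n$ and $\mathcal E_w=\mathcal E_{y_n}\circ\cdots\circ\mathcal E_{y_1}$. The *experiment* $(x,w,z)$ returns a single outcome $b$, with probability
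$$p(b|x,w,z)=\operatorname{tr}\big(M_{zb}\,\mathcal E_w(\rho_x)\big).$$

A *composed state* has the form $\mathcal E_u(\rho_x)$, and a *composed effect* has the form $\mathcal E_v^\dagger(M_{zb})$. The agent can use these by naming their action sequences, without knowing their matrices.

**Definition 1.** The *rank* $D\le d^2$ of $\mathcal W$ is the rank of the infinite table $\operatorname{tr}(F\tau)$, indexed by all composed effects $F$ and composed states $\tau$. A *frame of size $K$ and quality $\sigma\in(0,1]$* consists of at most $K$ composed effects $F_i$ and at most $K$ composed states $\tau_j$, such that the $D$-th singular value of the matrix $(\operatorname{tr}(F_i\tau_j))$ is at least $\sigma$.

The spanning sets assumed in [1] form a frame, and the bound there treats its size and conditioning as constants. Throughout, logarithms are in base two and $\|\cdot\|$ is the Euclidean or operator norm.

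### B. Predicting extrinsic behavior

**Theorem 2 (Polylogarithmically many experiments).** *Let $L\ge2$ and $0<\epsilon,\delta<1/2$. There is an adaptive agent with the following guarantee. Given a frame of size $K$ and quality $\sigma$ for a world model of rank $D$, with probability at least $1-\delta$ it stops after at most*
$$C\,(K/\sigma)^C\;\frac{\log^C(L/\epsilon)\,\log(1/\delta)}{\epsilon^2}$$
*experiments and outputs $D\times D$ matrices $\hat A_y$ and vectors $\hat\alpha_x,\hat\beta_{zb}$ satisfying*
$$\big|\hat\beta_{zb}^{\,T}\hat A_{y_n}\cdots\hat A_{y_1}\hat\alpha_x-p(b|x,y_1\cdots y_n,z)\big|\le\epsilon$$
*simultaneously for all $n\le L$, all actions and all outcomes. The constant $C$ depends only on $D$ and the sizes of $\mathcal X,\mathcal Y,\mathcal Z,\mathcal B$.*

*Each experiment uses at most $L$ gates apart from those in the frame. For fixed $D$ and fixed action and outcome sets, the number of arithmetic operations is polynomial in $L$, $K/\sigma$, $1/\epsilon$ and $\log(1/\delta)$.*

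*Proof idea.* The agent keeps a list of candidate models and doubles the depth in each stage. Within a stage, it repeatedly finds a circuit on which two candidates disagree, measures that circuit, and discards the refuted candidates. The danger is that each test refutes very few of them. Theorem 4 below shows that the predictions of the surviving candidates lie close to a linear space of polylogarithmic dimension. This bounds the number of tests. See Appendix B. ∎

Every world model has a frame, so the hypothesis can be removed at large depth.

**Corollary 3 (No prior knowledge).** *There is one agent, knowing only the action and outcome sets, with the following property. For every finite-dimensional world model $\mathcal W$ there are $L_0$ and $C$ such that, for all $L\ge L_0$, it meets the guarantee of Theorem 2 with $C\epsilon^{-2}\log^C(L/\epsilon)\log(1/\delta)$ experiments.*

*Proof.* The span of the composed states with at most $j$ gates grows strictly with $j$ until it stabilizes, and likewise for effects. Hence, for $j\ge d^2$, all these states and effects form a frame. Its quality is bounded below by some $\sigma_{\mathcal W}>0$ independent of $j$, since adding rows or columns cannot decrease a singular value. Run the agent of Theorem 2 with $j=\lfloor\log\log L\rfloor$ and $\sigma=1/\log L$. These choices are valid for large $L$, and $K$ is polylogarithmic in $L$. ∎

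The corollary includes non-Markovian noise caused by an unknown finite-dimensional environment that is reinitialized between experiments.

### C. Long experiments have low degree

For a tuple $\theta=(A_y)_{y\in\mathcal Y}$ of real $D\times D$ matrices, let $A_w(\theta)=A_{y_n}\cdots A_{y_1}$. This is a polynomial of degree $|w|$ in the entries of $\theta$. Its effective degree is far smaller on any set of models that roughly agree with each other.

**Theorem 4 (Low-degree approximation).** *Let $\kappa\ge2$, $\eta=\kappa^{-144D}$ and $\ell\ge1$. Let $S$ be any set of tuples, and let $\theta_0\in S$. Suppose that*
$$\|A_w(\theta)\|\le\kappa,\qquad\|A_w(\theta)-A_w(\theta_0)\|\le\eta\qquad(\theta\in S,\ |w|\le\ell).\tag{1}$$
*Then for every $0<\omega\le\eta/\ell$ and every $|w|\le\ell$, there is a matrix $P_w$ of polynomials in $\theta$, of degree at most*
$$\big(20^D\log(1/\omega)\big)^{470D^3},$$
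*such that $\|A_w(\theta)-P_w(\theta)\|\le\omega$ for all $\theta\in S$.*

The tolerance $\eta$ is independent of $\ell$, while the conclusion has inverse-polynomial accuracy at polylogarithmic degree. No regularity of $S$ is assumed, and the matrices need not be invertible or have a spectral gap.

*Proof idea.* An induction on the number of surviving singular values cuts $w$ into low-degree blocks, all of the same approximate rank. Follow the partial products at $\theta_0$, and call a stretch of blocks a *loop* if the partial product nearly returns to an earlier value.

A loop can be repeated many times, and (1) applies to the repetitions. This forces it to be nearly a projection for every $\theta\in S$. A projection is determined by its kernel and range, which here are set by the first and last blocks. So every loop has low degree, however complicated its interior.

The partial products move in a bounded region of fixed dimension, so loops occur at every resolution. We erase them on $O(\log\log(1/\omega))$ scales. A counting argument shows that each scale costs only a constant factor in degree. See Appendix A. ∎

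## II. Case studies

Two examples show which features of Theorem 2 are necessary. In both, the agent must achieve error $\epsilon<1/4$ with probability at least $2/3$. The proofs are in Appendix C.

### A. A single rotation

The familiar counting bound for phase estimation shows that the dependence on $L$ cannot be removed.

**Proposition 5.** *At least $\log L-1$ experiments are necessary, even for a qubit with one unitary gate and perfect preparations and measurements in the Pauli bases.*

Thus, for a fixed-size machine with a good frame, the optimal number of experiments at fixed accuracy is $(\log L)^{\Theta(1)}$.

### B. A lock that defeats fixed designs

Gate set tomography usually fixes its circuits in advance. For general noisy gates, no such design can match Theorem 2.

**Theorem 6.** *For world models with two qubits and two gates, $\Omega(L^{1/5})$ experiments are necessary in the worst case in each of these settings:*

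1. *The agent is nonadaptive, but has perfect, tomographically complete preparations and measurements.*
2. *The agent is adaptive, but has no guarantee on the quality of a frame.*

*Proof idea.* One gate slightly rotates a memory qubit if a key qubit points in a secret direction, and otherwise erases the memory. The rotation accumulates only in circuits that set the key correctly almost every time. ∎

The first statement gives an exponential advantage for adaptivity. The second shows that $L_0$ in Corollary 3 must depend on the world model.

## III. Conclusion

For a fixed finite-dimensional quantum machine, the number of experiments needed for prediction is polynomial in the number of digits of the circuit depth. This holds even when the gates cannot be learned to accuracy anywhere near $1/L$ from so few experiments.

Our exponent of $\log L$ is $O(|\mathcal Y|D^5)$, whereas the bound of [1] is linear in $|\mathcal Y|$. We do not know whether a bound polynomial jointly in $D$, $|\mathcal Y|$ and $\log L$ is possible. It is also open whether the theorem extends to predicting the full record of mid-circuit measurements.

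---

# Appendices

## Appendix A. Long experiments have low degree: Proof

Assume (1). We regard $A_w$ as a matrix-valued function on $S$ and put $B_w=A_w(\theta_0)$. The norm of a function is its supremum over $S$. Let $\mathcal P_q$ be the space of matrix functions whose entries are polynomials of degree at most $q$.

Set $\Gamma=\kappa^{6D}$, so that $\eta=\Gamma^{-24}$ and $\Gamma\ge\max(32\kappa,\,8\kappa^{2D},\,D\kappa^D)$. Define
$$\eta_i=\eta^{(3/2)^i},\qquad R_i=\eta_i^{-1/4}\qquad(i\ge0).$$

Write $s_1\ge\dots\ge s_D$ for singular values, with $s_0=\infty$ and $s_{D+1}=0$. Let $\pi_r=s_1\cdots s_r$ and $\pi_0=1$. The quantity $\pi_r$ is the norm of the $r$-th exterior power, so it is submultiplicative. Since singular values are 1-Lipschitz,
$$|\pi_r(A_w(\theta))-\pi_r(B_w)|\le D\kappa^D\eta\le1/8\qquad(|w|\le\ell).\tag{2}$$

We also use an elementary perturbation bound. Suppose all products of consecutive members of $F_1,\dots,F_m$ have norm at most $\kappa$, and $\|P_j-F_j\|\le\omega'\le1/(m\kappa)$. Expanding in the differences $P_j-F_j$ gives
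$$\|P_m\cdots P_1-F_m\cdots F_1\|\le\kappa\big((1+\kappa\omega')^m-1\big)\le2m\kappa^2\omega'.\tag{3}$$

### A.1. Erasing loops on many scales

**Lemma A.1.** *Let $G_{t,s}$, for $0\le s\le t\le n$, be matrix functions with $G_{s,s}=1$, $G_{u,t}G_{t,s}=G_{u,s}$ and $\|G_{t,s}\|\le\kappa$. Let $I,k,Q$ be positive integers with $n\le R_I$. Assume:*

- *(a) Every $G_{t,s}$ is within $\eta_0$ of a constant.*
- *(b) Every $G_{t+1,t}$ is within $\eta_{I+1}$ of $\mathcal P_Q$.*
- *(c) For each scale $1\le i<I$, the times $0,\dots,n$ are colored with at most $R_i^k$ colors. Whenever $s<t$ have the same color at scale $i$, the function $G_{t,s}$ is within $\eta_{i+1}$ of $\mathcal P_Q$.*

*Then $G_{n,0}$ is within $\eta_I$ of a polynomial of degree at most $3^{(2k+1)I}Q$.*

*Proof.* Let $e_i(s,t)\in\{0,\dots,k\}$ be the least integer $e$ such that $[s,t]$ contains at most $R_i^e$ colors at scale $i$. Put
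$$\Phi(s,t)=\sum_{1\le i<I}e_i(s,t)\le kI.$$
No $e_i$ increases on passing to a subinterval. We prove the following for all $s\le t$ and $0\le i\le I$, by induction on $\mu=i+2\Phi(s,t)$:
$$G_{t,s}\text{ is within }\eta_i\text{ of }\mathcal P_{3^\mu Q}.\tag{4}$$
For $i=0$ this is (a). Let $i\ge1$ and $q=3^{\mu-1}Q$.

*Finding a short chain.* We claim that there are times $s=t_0\le\dots\le t_m=t$, with $m\le7R_i$, such that each link $G_{t_j,t_{j-1}}$ is within $\eta_{i+1}$ of $\mathcal P_q$.

If $i=I$, use single steps and (b). Otherwise let $e=e_i(s,t)$, and consider only colors at scale $i$. If $e=0$, one link suffices by (c). If $e\ge1$, three kinds of links have the required approximation:

- single steps, by (b);
- links whose endpoints have the same color, by (c);
- subintervals containing at most $R_i^{e-1}$ colors.

For the third kind, $\Phi$ has dropped by at least one. The induction hypothesis therefore applies at scale $i+1$, because $(i+1)+2(\Phi(s,t)-1)=\mu-1$.

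Build the chain greedily, starting at $a=s$. Let $[a,a']\subseteq[a,t]$ be the longest interval starting at $a$ with at most $R_i^{e-1}$ colors. If $a'=t$, finish with the link $[a,t]$. Otherwise $[a,a']$ has exactly $\lfloor R_i^{e-1}\rfloor$ colors. Let $b\le t$ be the last time bearing one of these colors, and choose $a''\in[a,a']$ with the color of $b$. Add the links $[a,a'']$ and $[a'',b]$. If $b=t$, stop. Otherwise add $[b,b+1]$ and continue from $b+1$.

The colors of $[a,a']$ do not appear in $(b,t]$. So there are at most $R_i^e/\lfloor R_i^{e-1}\rfloor\le2R_i$ such rounds, and $m\le6R_i+1\le7R_i$.

*Combining the links.* Multiplying their approximations would multiply the degree by $m$. Instead, we use them to correct a coarse approximation. By the claim and the induction hypothesis at scale $i-1$, there are $H_j,U_j,V_j\in\mathcal P_q$, with $V_0=1$, such that
$$\|H_j-G_{t_j,t_{j-1}}\|\le\eta_{i+1},\qquad\|U_j-G_{t,t_j}\|\le\eta_{i-1},\qquad\|V_j-G_{t_j,s}\|\le\eta_{i-1}.$$
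The following sum telescopes:
$$G_{t,s}=V_m+\sum_{j=1}^mG_{t,t_j}\big(G_{t_j,t_{j-1}}V_{j-1}-V_j\big).$$
Each bracket has norm at most $(\kappa+1)\eta_{i-1}$. Define
$$P=V_m+\sum_{j=1}^mU_j\,(H_jV_{j-1}-V_j)\in\mathcal P_{3q}.$$
Since $\eta_{i+1}\le\eta_{i-1}^2=\eta_i^{4/3}$,
$$\|G_{t,s}-P\|\le m\big[(\kappa+1)\eta_{i-1}^2+(\kappa+1)^2\eta_{i+1}\big]\le14(\kappa+1)^2\eta_i^{13/12}\le\eta_i.$$
The last step uses $\eta_i^{1/12}\le\Gamma^{-2}$. This proves (4). Taking $(s,t,i)=(0,n,I)$ proves the lemma. ∎

### A.2. Loops have low degree

We need a quantitative form of the fact that $X$ and $XY$ have the same range when they have the same rank.

**Lemma A.2.** *Let $X,Y$ be matrices of norm at most $\Gamma$. Suppose $s_{r+1}(X)\le\nu\le1/(2\Gamma^3)$ and $s_r(XY)\ge\Gamma^{-2}$. Then every matrix $P$ satisfies*
$$\|PX\|\le2\Gamma^3\|PXY\|+3\Gamma^4\nu\|P\|.$$

*Proof.* The case $r=0$ is immediate. Otherwise let $\tilde X$ be the truncation of $X$ to its top $r$ singular values, so $\|X-\tilde X\|\le\nu$. Then $s_r(\tilde XY)\ge1/(2\Gamma^2)$, so $\tilde XY$ and $\tilde X$ have the same range. Using the pseudoinverse,
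$$\tilde X=\tilde XY\,(\tilde XY)^+\tilde X,\qquad\|(\tilde XY)^+\tilde X\|\le2\Gamma^3.$$
Hence $\|PX\|\le\nu\|P\|+2\Gamma^3(\|PXY\|+\Gamma\nu\|P\|)$. ∎

Now let $v_1,\dots,v_n$ be words, called *blocks*, of total length at most $\ell$. Write
$$X_t=A_{v_t},\qquad G_{t,s}=X_t\cdots X_{s+1},\qquad B_{t,s}=G_{t,s}(\theta_0).$$
Assume that, for some $0\le r\le D$, some $X'_t\in\mathcal P_Q$, all $\theta\in S$ and all $s,t$,
$$s_{r+1}(X_t(\theta))\le\nu,\qquad s_r(B_{s,0})\ge1/\Gamma,\qquad\|X_t-X'_t\|\le\nu.\tag{5}$$

**Lemma A.3.** *Assume (5), and let $\nu\le\gamma\le\Gamma^{-28}$. Suppose $s<t$ satisfy*
$$\|B_{t,0}-B_{s,0}\|\le\gamma,\qquad|v_{s+1}\cdots v_t|\le\gamma\ell.$$
*Then $G_{t,s}$ is within $\sqrt\gamma$ of $\mathcal P_{2jQ}$, where $j=\lceil\log(1/\gamma)\rceil$.*

*Proof.* If $t=s+1$, use $X'_t$. Otherwise put $E=G_{t,s}$.

*Repeating the loop.* Let
$$J=\Big\lfloor\frac1{2\kappa\Gamma\gamma}\Big\rfloor,\qquad\bar E=\frac1J\sum_{i=1}^JE^i.$$
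Since $J+1\le1/\gamma$, the powers $E,\dots,E^{J+1}$ come from words of length at most $\ell$. So (1) applies to them, and
$$\|(1-E)\bar E\|=\frac{\|E-E^{J+1}\|}J\le\frac{2\kappa}J\le\Gamma^2\gamma.\tag{6}$$

At the base point, with $E_0=E(\theta_0)$,
$$E_0^iB_{s,0}-B_{s,0}=\sum_{0\le a<i}E_0^a\,(B_{t,0}-B_{s,0}).$$
For $i\le J$ this has norm at most $J\kappa\gamma\le1/(2\Gamma)$. By (5), $s_r(\bar E(\theta_0)B_{s,0})\ge1/(2\Gamma)$. It follows from (1) that, for every $\theta\in S$,
$$s_r(\bar E(\theta))\ge\frac1{2\kappa\Gamma}-\eta\ge\Gamma^{-2}.$$

We can write $\bar E=X_tY=Y'X_{s+1}$, where $Y$ and $Y'$ are averages of products covered by (1). Both have norm at most $\kappa$. Apply Lemma A.2 and its transpose at each $\theta$, with $P=1-E$. Together with (6), and the fact that $E$ commutes with $\bar E$, this gives
$$\|(1-E)X_t\|\le3\Gamma^5\gamma,\qquad\|X_{s+1}(1-E)\|\le3\Gamma^5\gamma.\tag{7}$$

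*Recovering the loop from its end blocks.* Replace the interior of the loop by its value at $\theta_0$:
$$Z=X'_t\,B_{t-1,s+1}\,X'_{s+1}\in\mathcal P_{2Q},\qquad\Delta=E-Z.$$
Then $\|\Delta\|\le\kappa^2\eta+3\kappa^2\nu\le1/2$. By (5) and (7), each of $(1-E)E$, $(1-E)Z$ and $Z(1-E)$ has norm at most $\Gamma^6\gamma$.

Put $W_i=1-E+\Delta^i$. Then $W_1=1-Z$, $\|W_i\|\le\kappa+2$, and
$$W_i(1-Z)-W_{i+1}=-(1-E)E+(1-E)\Delta+\Delta^i(1-E)$$
has norm at most $5\Gamma^6\gamma$ for $i\ge1$. Moreover,
$$(1-Z)^i-W_i=\sum_{a=1}^{i-1}\big[W_a(1-Z)-W_{a+1}\big](1-Z)^{i-1-a}.$$
The assumption $\gamma\le\Gamma^{-28}$ gives $(j+1)\Gamma^7\gamma\le\sqrt\gamma\le1$. Induction on $i\le j$ now yields both
$$\|(1-Z)^i-W_i\|\le j\Gamma^7\gamma\qquad\text{and}\qquad\|(1-Z)^i\|\le\kappa+3.$$
Finally $\|\Delta^j\|\le\gamma$, so
$$\big\|E-\big(1-(1-Z)^j\big)\big\|\le j\Gamma^7\gamma+\gamma\le\sqrt\gamma.$$
The approximating polynomial has degree at most $2jQ$. ∎

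### A.3. Putting everything together

For $0\le r\le D+1$, let $\mathcal U_r$ consist of the empty word and all words with $|w|\le\ell$ and $\pi_r(B_w)>1/4$. Thus $\mathcal U_0$ contains every word of length at most $\ell$, and $\mathcal U_{D+1}$ contains only the empty word. Let $q_r(\omega)$ be the least $q\ge1$ such that $A_w$ is within $\omega$ of $\mathcal P_q$ for all $w\in\mathcal U_r$.

Put $k=19(D^2+1)$. For $0\le r\le D$ and $\omega\le\eta/\ell$, we will show that
$$q_r(\omega)\le\lambda^{6k+7}\,q_{r+1}(\omega^{20}),\qquad\text{where }\lambda=\log(1/\omega)\ge144.\tag{8}$$
Since $q_{D+1}=1$ and $(D+1)(6k+7)\le470D^3$, iterating (8) proves Theorem 4.

Fix $w\in\mathcal U_r$, and set
$$\nu=\omega^{18},\qquad h=\lceil\log(\Gamma/\nu)\rceil\le20\lambda,\qquad Q=2h\,q_{r+1}(\omega^{20}).$$

*Cutting the word into blocks.* Repeatedly remove the shortest nonempty prefix $v$ with $\pi_{r+1}(B_v)\le1/4$, and call it a *piece*. Each piece is a word of $\mathcal U_{r+1}$ followed by one letter. What remains at the end also belongs to $\mathcal U_{r+1}$. Group the pieces into blocks of $h$, so that
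$$w=v_1\cdots v_n\,v_{\rm end},$$
where $v_{\rm end}$ consists of fewer than $h$ pieces and the remainder.

Approximate each word of $\mathcal U_{r+1}$ in this decomposition to error $\omega^{20}$, and keep the single letters exact. By (3), each $X_t=A_{v_t}$, and also $A_{v_{\rm end}}$, is within $4h\kappa^2\omega^{20}\le\nu$ of $\mathcal P_Q$.

*Checking (5).* By (2), each piece has $\pi_{r+1}\le1/2$ throughout $S$. Hence $\pi_{r+1}(X_t(\theta))\le2^{-h}$. Also $\pi_r(A_w(\theta))\ge1/8$, so submultiplicativity gives $\pi_r(X_t(\theta))\ge\kappa^{-2D}/8\ge1/\Gamma$. Dividing,
$$s_{r+1}(X_t(\theta))\le\Gamma2^{-h}\le\nu.$$
Similarly $\pi_r(B_{s,0})\ge\kappa^{-D}/4$, and hence $s_r(B_{s,0})\ge\kappa^{-2D}/4\ge1/\Gamma$.

*Coloring the times.* Let $I\ge1$ be the least integer with $\eta_I\le\omega^4$. Then $\omega^6<\eta_I\le\omega^4$, which implies
$$R_I\ge\ell\ge n,\qquad\eta_{I+1}^2\ge\nu,\qquad(3/2)^I\le\lambda,\qquad3^I\le\lambda^3.$$
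Associate to time $t$ the point
$$\big(B_{t,0},\ |v_1\cdots v_t|/\ell\big)\in[-\kappa,\kappa]^{D^2+1}.$$
Its color at scale $i$ is its cell in a grid of side $\eta_{i+1}^3=R_i^{-18}$. There are at most $(2\kappa R_i^{18}+2)^{D^2+1}\le R_i^k$ colors.

Two times with the same color satisfy the hypotheses of Lemma A.3 with $\gamma=\eta_{i+1}^2$. The product between them is therefore within $\eta_{i+1}$ of a polynomial of degree at most $2\lceil18\lambda\rceil Q\le38\lambda Q$. This is hypothesis (c) of Lemma A.1, with that degree in place of $Q$. Hypotheses (a) and (b) follow from (1) and (5).

Lemma A.1 approximates $G_{n,0}$ to error $\omega^4$ with degree at most $38\lambda^{6k+4}Q$. Multiply by the approximation to $A_{v_{\rm end}}$. The result approximates $A_w$ to error at most $\kappa\omega^4+(\kappa+1)\nu\le\omega$, and its degree is at most
$$39\lambda^{6k+4}Q\le1560\,\lambda^{6k+5}q_{r+1}(\omega^{20})\le\lambda^{6k+7}q_{r+1}(\omega^{20}).$$
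This proves (8) and Theorem 4. ∎

## Appendix B. Predicting extrinsic behavior: Proof

### B.1. Step A. From a frame to matrix products

Let $H(w)=(\operatorname{tr}(F_i\mathcal E_w(\tau_j)))_{ij}$, and let $H$ be its value on the empty word. Each entry is the probability of an outcome in one experiment. Put $\kappa=4K/\sigma$.

The agent first estimates $H$ to operator-norm error $\sigma/4$. By Hoeffding's inequality, $O(\kappa^4\log(K/\delta))$ experiments achieve this with probability at least $1-\delta/2$. The estimate then has exactly $D$ singular values above $\sigma/2$, and they are all at least $3\sigma/4$. This determines $D$. Let the columns of $U$ and $V$ be the corresponding left and right singular vectors. Then $H_0=U^THV$ satisfies $\|H_0^{-1}\|\le2/\sigma$. Fix $U,V$ and define
$$A_w^*=H_0^{-1}U^TH(w)V,\qquad\alpha_x=H_0^{-1}U^T\big(\operatorname{tr}(F_i\rho_x)\big)_i,\qquad\beta_{zb}=V^T\big(\operatorname{tr}(M_{zb}\tau_j)\big)_j.$$

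**Lemma B.1.** *With $\theta^*=(A^*_y)_y$, we have $A_w^*=A_w(\theta^*)$ and $p(b|x,w,z)=\beta_{zb}^TA_w^*\alpha_x$. Every $A_w^*$, $\alpha_x$ and $\beta_{zb}$ has norm at most $\kappa/2$. Any one of them can be estimated to error $\xi\le1$, with failure probability $\delta'$, from $O(\kappa^6\xi^{-2}\log(K/\delta'))$ experiments.*

*Proof.* Let $\mathcal V$ be the real span of the composed states, modulo its subspace annihilated by all composed effects. It has dimension $D$, and each $\mathcal E_y$ acts on it. Define
$$T_{\rm in}:\mathbb R^D\to\mathcal V,\ \ a\mapsto\sum_j(Va)_j\tau_j,\qquad T_{\rm out}:\mathcal V\to\mathbb R^D,\ \ \tau\mapsto U^T(\operatorname{tr}(F_i\tau))_i.$$
Their composition $T_{\rm out}T_{\rm in}=H_0$ is invertible, so both are isomorphisms. Therefore
$$A_w^*=T_{\rm in}^{-1}\mathcal E_wT_{\rm in},\qquad\alpha_x=T_{\rm in}^{-1}\rho_x,\qquad\beta_{zb}^Ta=\operatorname{tr}(M_{zb}T_{\rm in}a).$$
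This proves the identities. The norm bounds hold because all the probabilities lie in $[0,1]$.

To estimate $A_w^*$, estimate each entry of $H$ and $H(w)$ afresh to error $\xi/\kappa^2$, and substitute into the definition. Let $\Delta_0$ and $\Delta_w$ be the resulting errors in $H_0$ and $U^TH(w)V$. The error in $A_w^*$ is
$$(H_0+\Delta_0)^{-1}(\Delta_w-\Delta_0A_w^*),$$
whose norm is at most $(4/\sigma)(K\xi/\kappa^2)(1+\kappa/2)\le\xi$. The vectors are treated in the same way, and Hoeffding's inequality gives the number of experiments. ∎

### B.2. Step B. The learning algorithm

Set
$$\eta=\kappa^{-144D},\qquad\epsilon_1=\frac{\epsilon\eta}{3\kappa},\qquad\omega=c\Big(\frac{\epsilon_1}{\kappa L}\Big)^2.$$
Let $q$ be the integer part of the degree bound in Theorem 4, and put
$$M=(q+1)^{|\mathcal Y|D^2},\qquad T=\lceil100\kappa M^2\rceil,\qquad\xi=\frac{\epsilon_1}{40\sqrt T}.$$
The scalar polynomials of degree at most $q$ in $\theta$ form a space of dimension at most $M$. Since $M$ is polylogarithmic in $1/\omega$, we can choose $c=c(D,|\mathcal Y|)\in(0,1]$ so that $440M\sqrt\omega\le1$. Then $\omega\le\min(\xi,\eta/L)$.

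The *candidates* are the tuples whose entries are integer multiples of $\xi/(2DL\kappa^2)$. By (3), the candidate $\theta^\circ$ obtained by rounding $\theta^*$ satisfies
$$\|A_w(\theta^\circ)-A_w^*\|\le\xi\qquad(|w|\le L).\tag{9}$$

To *test* a word $w$, the agent estimates $A_w^*$ to error $\xi$. It then discards every candidate $\theta$ for which $A_w(\theta)$ is more than $2\xi$ from the estimate. Let $\ell_j=\min(2^j,L)$. The algorithm is as follows.

1. In stage $0$, test every word of length one.
2. In stage $j=1,\dots,\lceil\log L\rceil$, search for surviving candidates $\theta,\theta'$ and a word with $|w|\le\ell_j$ such that $\|A_w(\theta)-A_w(\theta')\|>\epsilon_1/2$. If the search finds one, test $w$ and repeat. Otherwise end the stage. The search must succeed whenever some such discrepancy exceeds $\epsilon_1$.
3. Output any surviving candidate, together with estimates of all $\alpha_x$ and $\beta_{zb}$ to error $\xi$.

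The agent aborts if a stage $j\ge1$ reaches $T$ tests.

### B.3. Step C. Every stage is short

We use a standard determinant argument.

**Lemma B.2.** *Let $\Xi$ be a real $T\times T$ matrix of rank at most $M$. Suppose all entries have absolute value at most $b$, that $|\Xi_{ii}|\ge1$, and that $|\Xi_{ij}|\le(2T)^{-1/2}$ for $j<i$. Then $2^T\le(1+2MTb^2)^M$.*

*Proof.* We may assume that the rank equals $M$. Choose $M$ columns spanning the largest volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Thus $\Xi_{ij}=a_i^T\phi_j$, with $a_i\in[-b,b]^M$ and $\phi_j\in[-1,1]^M$. Define the positive definite matrices
$$\Lambda_i=\frac1{2Mb^2}\,1+\sum_{j<i}\phi_j\phi_j^T.$$
Then $a_i^T\Lambda_ia_i\le1$. By Cauchy–Schwarz, $\phi_i^T\Lambda_i^{-1}\phi_i\ge\Xi_{ii}^2\ge1$, so $\det\Lambda_{i+1}\ge2\det\Lambda_i$. On the other hand, the arithmetic–geometric mean inequality gives $\det\Lambda_{T+1}\le(T+1/(2Mb^2))^M$. Comparing with $\det\Lambda_1=(2Mb^2)^{-M}$ proves the claim. ∎

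Assume that all estimates are accurate. By (9), $\theta^\circ$ is never discarded. Any two survivors agree to within $4\xi$ on every word already tested. At the end of stage $j$, including stage $0$, any two survivors agree to within $\epsilon_1$ on all words of length at most $\ell_j$. Hence every survivor satisfies
$$\|A_w(\theta)-A_w^*\|\le2\epsilon_1\qquad(|w|\le\ell_j).\tag{10}$$

A word of length at most $\ell_{j+1}$ splits into two such words, so
$$\|A_w(\theta)-A_w^*\|\le2\kappa\epsilon_1+4\epsilon_1^2\le3\kappa\epsilon_1\le\eta\qquad(|w|\le\ell_{j+1}).\tag{11}$$
In particular $\|A_w(\theta)\|\le\kappa$. Theorem 4 therefore applies with $\ell=\ell_{j+1}$ and $\theta_0=\theta^*$, where $S$ consists of $\theta^*$ and the survivors of stage $j$.

Suppose that stage $j+1$ performs $T$ tests, prompted by triples $(\theta_i,\theta_i',w_i)$. Choose unit vectors $u_i,v_i$ with
$$u_i^T\big(A_{w_i}(\theta_i)-A_{w_i}(\theta_i')\big)v_i>\epsilon_1/2.$$
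Using the polynomials from Theorem 4, define
$$g_i=u_i^TP_{w_i}v_i,\qquad\Xi_{ik}=\frac4{\epsilon_1}\big(g_k(\theta_i)-g_k(\theta_i')\big).$$
The $g_k$ lie in a space of dimension at most $M$, so $\Xi$ has rank at most $M$. Its entries satisfy three bounds:

- $|\Xi_{ii}|\ge2-8\omega/\epsilon_1\ge1$.
- $|\Xi_{ik}|\le28\kappa$ for all $i,k$, by (11).
- For $k<i$, both $\theta_i$ and $\theta_i'$ survived test $k$, so $|\Xi_{ik}|\le4(4\xi+2\omega)/\epsilon_1\le(2T)^{-1/2}$.

Lemma B.2 now gives $2^{100\kappa M}\le1+2\cdot10^5(\kappa M)^3$, which is false. So the agent never aborts. The polynomials are needed only for this analysis, and the agent does not compute them.

### B.4. Step D. Putting everything together

*Accuracy.* After the last stage, (10) holds for all $|w|\le L$. All true and estimated matrices and vectors have norm at most $\kappa$. Every predicted probability therefore has error at most $4\kappa^2\epsilon_1\le\epsilon$.

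*Number of experiments.* The agent makes at most
$$n_{\rm est}=T\lceil\log L\rceil+|\mathcal X|+|\mathcal Y|+|\mathcal Z||\mathcal B|$$
estimates, each from fresh experiments. Taking $\delta'=\delta/(2n_{\rm est})$ makes the overall failure probability at most $\delta$. The total cost is
$$O\big(n_{\rm est}\,\kappa^6\,T\,\epsilon_1^{-2}\log(Kn_{\rm est}/\delta)\big).$$
Here $\epsilon_1^{-1}=\kappa^{O(D)}/\epsilon$ and $T=O(\kappa M^2)$. Up to a factor depending on $D$ and $|\mathcal Y|$, we have $M\le(\log(\kappa L/\epsilon))^{O(|\mathcal Y|D^5)}$. This is the bound in Theorem 2.

*Computation.* At most $(8DL\kappa^2+1)^{|\mathcal Y|D^2}$ candidates survive stage $0$. For each pair of survivors, the search can be done by dynamic programming. Start with the empty word. At each length, extend every stored word by every letter, and keep one word for each occupied grid cell of the pair $(A_w(\theta),A_w(\theta'))$. Use cells of side $\epsilon_1/(4D\kappa L)$.

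All products involved have norm at most $\kappa$ by (11), so the lists have polynomial size. Replacing a prefix by its stored representative changes each of the two final products by at most $\epsilon_1/(4L)$. Thus every word has a stored representative whose discrepancy differs from its own by at most $\epsilon_1/2$. This is what the search requires, and the proof of Theorem 2 is complete. ∎

## Appendix C. Lower bounds

Let $R(\varphi)$ be the real rotation of $\mathbb C^2$ that takes $|0\rangle$ to $|\psi_\varphi\rangle=\cos\varphi\,|0\rangle+\sin\varphi\,|1\rangle$.

### C.1. Proof of Proposition 5

Let the gate be $R(\pi j/(4L))$, with $j$ uniform in $\{0,\dots,L-1\}$. For any two values of $j$, some power $n\le L$ makes the angles differ by an amount in $[\pi/4,\pi/2]$. Starting from $|0\rangle$, the two Bloch vectors then lie in the $XZ$ plane at distance at least $\sqrt2$. An $X$ or $Z$ outcome probability therefore differs by at least $1/2$, so accurate predictions determine $j$. An agent that sees $N$ binary outcomes identifies $j$ with probability at most $2^N/L$. Hence $2^N\ge2L/3$. ∎

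### C.2. Proof of Theorem 6

Let $n=\lfloor L^{1/5}\rfloor\ge2$. The world model $\mathcal W_{s,\zeta}$ has a key qubit and a memory qubit, with $s\in\{0,\dots,n-1\}$ and $\zeta\in\{0,\zeta_1\}$, where $\zeta_1=\pi/(2n^4)$. It has two gates.

- Gate $\mathsf a$ applies $R(\pi/n)$ to the key.
- Gate $\mathsf c$ measures whether the key is in the state $|\psi_{s\pi/n}\rangle$. If so, it applies $R(\zeta)$ to the memory. If not, it resets the memory to $|0\rangle$. It then resets the key to $|0\rangle$ and discards the measurement result.

The word $(\mathsf a^s\mathsf c)^{n^4}$ has length at most $L$. On input $|00\rangle$, it leaves the memory in $|0\rangle$ when $\zeta=0$ and in $|1\rangle$ when $\zeta=\zeta_1$. Accurate predictions, together with $s$, therefore determine $\zeta$. Take $s$ uniform. For a successful agent, the joint distributions of $s$ and the transcript under the two values of $\zeta$ must have total variation distance at least $1/3$.

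*A fixed experiment reveals little.* Fix any input state and word. We claim that, for all but at most one $s$, the output states of $\mathcal W_{s,0}$ and $\mathcal W_{s,\zeta_1}$ have trace distance at most $2/n$.

If the word has at most $n^3$ occurrences of $\mathsf c$, the distance is at most $n^3\zeta_1\le2/n$. Otherwise consider the last $n^3$ occurrences. Each follows an earlier reset of the key, so it measures a key $|\psi_{g\pi/n}\rangle$ whose *guess* $g$ is fixed by the word. The results of these measurements are mutually independent, and their distribution does not depend on $\zeta$ or on the memory.

For all but at most one $s$, at least half of the guesses differ from $s$ modulo $n$. A wrong guess passes with probability at most $\cos^2(\pi/n)\le1-4/n^2$. Except with probability $e^{-2n}$, one of these occurrences therefore resets the memory in both world models. After that, the two memories drift apart by an angle of at most $n^3\zeta_1$. The trace distance is at most $\pi/(2n)+e^{-2n}\le2/n$, as claimed.

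Averaged over $s$, the outcome distributions of any fixed experiment thus differ by at most $3/n$ in total variation.

*The two settings.* Fix the agent's random seed. In setting 1, its $N$ experiments are then fixed, so the total variation distance is at most $3N/n$.

In setting 2, provide only the preparation $|00\rangle$ and the computational-basis measurement of the memory. When $\zeta=0$, every outcome is $0$, so the agent follows a fixed list of experiments independent of $s$. When $\zeta=\zeta_1$, it follows the same list until it sees a $1$, which happens with probability at most $3N/n$.

In both settings $3N/n\ge1/3$, so $N\ge n/9=\Omega(L^{1/5})$. ∎

## Appendix D. Related work

### D.1. Gate set tomography and channel learning

The prediction problem and the $\widetilde O(L^2/\epsilon^2)$ bound are due to Huang, Flammia and Preskill [1]. Their exponential lower bound uses dimension $L+2$, so it is consistent with Theorem 2. We know of no earlier bound for arbitrary noisy gates that is subpolynomial in $L$.

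*How does this differ from long-sequence gate set tomography?* That method repeats short circuits chosen by a first-order analysis around a target gate set [4, 5]. Robust phase estimation [3] and optimal unitary tomography [6] have rigorous Heisenberg scaling. The former estimates particular rotation parameters, and the latter assumes a unitary gate and trusted controls. Our doubling of the depth comes from this line of work. Recent results on linearized gate set tomography [7] assume small errors, and those on learning dynamics despite preparation and measurement errors [8] assume noiseless single-qubit Clifford controls.

*Could better estimates of the individual gates give Theorem 2?* Learning a general noisy channel to diamond error $t$ takes $\Omega(1/t^2)$ uses, even with trusted controls [9]. Reaching $t=O(1/L)$ thus takes $\Omega(L)$ experiments of depth $L$. An argument that adds up the errors of individual gates therefore cannot give a polylogarithmic bound.

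### D.2. Classical analogues and techniques

Wang, Du, Yang and Kakade [10] showed that tabular reinforcement learning needs only polylogarithmically many episodes in the horizon. Their agent observes the state at every step, whereas ours sees one outcome at the end.

The closest analogues of Theorem 4 that we know are the polylogarithmic bounds on the sensitivity [11] and Fourier growth [12] of constant-width classical branching programs. The sensitivity bound fails for quantum automata, which can detect arbitrarily small changes in the bias of a coin [13]. Theorem 4 takes approximate agreement of the products as its hypothesis, and needs no positivity.

Several ingredients are adapted from earlier work:

- The induction on rank and the role of idempotent loops are inspired by Simon's factorization forests for finite semigroups [14].
- The accuracy schedule $\eta_{i+1}=\eta_i^{3/2}$ is familiar from the Solovay–Kitaev algorithm [15].
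- Lemma B.1 is the usual linear-inversion construction [4, 16].
- Testing where surviving candidates disagree is a standard active-learning strategy [17].
- Lemma B.2 combines barycentric spanners [18] with the determinant argument for the eluder dimension of linear classes [19].
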